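# A sharp high-accuracy iteration bound for deterministic splitting of $m$ maximally monotone mappings in dimension at least $m^{2+\delta}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deterministic methods that seek a zero of the sum of $m$ maximally monotone mappings on $\mathbb R^d$ and evaluate each resolvent once per iteration. The resolvent parameters lie in $[\underline\lambda,\overline\lambda]$, where $\underline\lambda\le1\le\overline\lambda$ and $\overline\lambda$ is fixed. Storage and arithmetic are unrestricted. Suppose that $d$ is large, $2\le m\le d^\kappa$ for a fixed $\kappa<1/2$, and the extended solution set meets the unit ball. We prove that the optimal worst-case number of iterations needed to reach a residual $\varepsilon\le\underline\lambda d^{-30}$ is, up to constant factors,
$$d\log(1/\varepsilon)+(m-1)d\log(\underline\lambda/\varepsilon).$$
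In this range, a fixed positive lower bound on the parameters, as assumed by Wega, Zegeye and Boikanyo, therefore multiplies the optimal number of iterations by a factor of order $m$. The lower bound already holds for subdifferentials of real-valued piecewise affine convex functions.

**Keywords:** extended solution set, iteration complexity, lower bound, maximally monotone mapping, projective splitting

**MSC 2010:** 47H05, 47J25, 68Q17, 90C25

## 1 Introduction

Let $H=\mathbb R^d$ carry its usual inner product. For a maximally monotone mapping $A:H\to2^H$ and $\lambda>0$, we write $J_{\lambda A}=(I+\lambda A)^{-1}$. Computing $x=J_{\lambda A}q$ amounts to finding the unique pair $(x,y)\in\operatorname{Gph}(A)$ with $x+\lambda y=q$. Given maximally monotone $A_1,\dots,A_m$, $m\ge2$, we are concerned with the inclusion
$$0\in A_1z+\dots+A_mz.\tag{1}$$

In 2009, Eckstein and Svaiter [1] treated (1) in the space
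$$V=\{(z,w_1,\dots,w_m)\in H\times H^m:\ w_1+\dots+w_m=0\},$$
where it becomes the search for a point of the extended solution set
$$S_e=\{(z,w_1,\dots,w_m)\in V:\ w_k\in A_kz\text{ for all }k\}.$$
Any pairs $(x_k,y_k)\in\operatorname{Gph}(A_k)$ define a *separator* $\varphi(z,w)=\sum_k\langle z-x_k,y_k-w_k\rangle$. This function is affine on $V$ and nonpositive on $S_e$. With $\bar x=\frac1m\sum_kx_k$, its gradient is
$$\nabla\varphi=\Big(\sum_ky_k,\ x_1-\bar x,\dots,x_m-\bar x\Big).\tag{2}$$
We call $\|\nabla\varphi\|$ the *residual*. It vanishes exactly when the $x_k$ coincide and $(\bar x,y_1,\dots,y_m)\in S_e$.

In 2020, Wega, Zegeye and Boikanyo [2] obtained a strongly convergent viscosity version of this method in Hilbert spaces. Their algorithm evaluates each resolvent once per iteration, with parameters in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and it keeps and reuses every separator that it has generated. Its residuals tend to zero, but no rate is given. To ask how far such a scheme can be accelerated, we allow any use of the stored information.

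**Definition 1.1.** A *splitting method* is a deterministic rule that, in every iteration, evaluates $J_{\lambda A_k}q$ once for each $k$, with $\lambda\in[\underline\lambda,\overline\lambda]$. The order of the evaluations, the points $q$ and the parameters $\lambda$ are arbitrary functions of all values returned so far, including those of the current iteration. We denote by $r_n$ the least residual obtained by selecting, for each $k$, one of the $n$ pairs of $\operatorname{Gph}(A_k)$ computed in the first $n$ iterations.

A family $(A_k)$ is *admissible* if $S_e$ meets the closed unit ball of $V$. We let $N(\varepsilon)$ be the least $n$ for which some splitting method has $r_n\le\varepsilon$ on every admissible family.

The definition covers the algorithm of [2] for every choice of contraction and weights. A method that names pairs in the graphs without computing them saves at most one iteration.

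Sublinear rates for projective splitting were proved by Machado [3] and by Johnstone and Eckstein [4]. Lower bounds are due to Woodworth and Srebro [5] for convex sums, to Park and Ryu [6] for a single resolvent, and recently to Zhou [7] for monotone sums with forward evaluations. In these lower bounds the dimension grows with the number of evaluations. Ryu [8] and Malitsky and Tam [9] showed that frugal fixed-point splittings must work in a product of at least $m-1$ copies of $H$. That is a bound on storage and not on iterations.

In a fixed dimension, the classical complexity of convex minimization is of order $d\log(1/\varepsilon)$ (see Nemirovski and Yudin [10], and [11] for cutting planes for monotone mappings). For $m$ convex summands of $d$ variables each, Dong et al. [12] give a lower bound of order $md\log(1/\varepsilon)$ on the *total* number of subgradient evaluations. This still corresponds to only $d\log(1/\varepsilon)$ sweeps through the summands. On the other hand, cutting planes in $V$ take on the order of $md\log(1/\varepsilon)$ sweeps, because $\dim V=md$.

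**Question 1.** Each mapping acts on only $d$ variables, and all of them are evaluated in every iteration. Must the number of iterations nevertheless grow with the dimension of the extended space?

We show that it must, for large $d$, for $m\le d^\kappa$ with $\kappa<1/2$, and at high accuracy. For $\underline\lambda\le1\le\overline\lambda$ with $\overline\lambda$ fixed, and $\varepsilon\le\underline\lambda d^{-30}$, Theorem 3.10 gives
$$N(\varepsilon)\asymp d\log\frac1\varepsilon+(m-1)d\log\frac{\underline\lambda}\varepsilon .$$
The two terms correspond to the $d$ coordinates of $z$ and the $(m-1)d$ free coordinates of $w$. The second term disappears if parameters as small as $\varepsilon/8$ are permitted. Our main contribution is the lower bound. We know of no earlier one for these methods that exceeds order $d\log(1/\varepsilon)$ iterations.

The proof draws on several known ideas. Resisting oracles and their repetition at smaller scales come from [10], and chains shared among summands appear in [5, 13]. Nemirovski [14] hid vectors from many queries by near-orthogonality, and Bubeck et al. [15] shielded them behind a "wall". From discrepancy theory we take Gluskin's Gaussian argument [16], Spencer's hyperbolic cosine potential [17] and the freezing of nearly tight constraints used by Lovett and Meka [18]. The new step is to make $m-1$ subproblems, each of which costs on the order of $d\log d$ iterations, accessible only one after another, at a total loss of accuracy that is polynomial in $d$.

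## 2 Preliminaries

We collect two classical inequalities and one consequence of each. Logarithms are natural. We put $\operatorname{sgn}x=x/\|x\|$ for $x\ne0$ and $\operatorname{sgn}0=0$.

**Lemma 2.1.** [19] A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.2.** [20] If $(\xi_1,\dots,\xi_s)$ is a centered Gaussian vector and $\tau_i>0$, then $\mathbb P(|\xi_i|\le\tau_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le\tau_i)$.

The next lemma is a form of the argument in [16].

**Lemma 2.3.** Let $S$ be a positive integer and $W\subset H$ a subspace with $\dim W\ge S$. Take finitely many vectors $a_i\in H$ with $\|a_i\|\le1$, and numbers $\tau_i\ge2$ with $\sum_i\exp(-\tau_i^2/2)\le S/3$. Then some unit vector $v\in W$ satisfies $|\langle v,a_i\rangle|\le4\tau_i/\sqrt S$ for all $i$.

**Proof.** Let $\xi$ be a standard Gaussian vector in an $S$-dimensional subspace of $W$. We have $\mathbb P(|\langle\xi,a_i\rangle|>\tau_i)\le\exp(-\tau_i^2/2)\le1/2$. Since $1-x\ge\exp(-2x)$ on $[0,1/2]$, Lemma 2.2 shows that all the inequalities $|\langle\xi,a_i\rangle|\le\tau_i$ hold together with probability at least $\exp(-2S/3)$. Moreover,
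$$\mathbb P(\|\xi\|^2\le S/16)\le e^{15S/32}\,\mathbb E\,e^{-15\|\xi\|^2/2}=e^{15S/32}4^{-S}<e^{-2S/3}.$$
Hence some $\xi$ with $\|\xi\|>\sqrt S/4$ satisfies them. Take $v=\operatorname{sgn}\xi$. □

We shall use the center of gravity method (see [10]) in the following form.

**Lemma 2.4.** Let $\Lambda$ be a self-adjoint operator on a Euclidean space $E$ with eigenvalues $\omega_i\in(0,1]$, counted with multiplicity. Let $\eta>0$ and $0<\nu\le1$. There is a deterministic procedure with the following property. If $G:E\to E$ and a point $\bar u$ with $\|\bar u\|\le3$ satisfy
$$\langle Gu,u-\bar u\rangle\ge\eta\|u-\bar u\|^2+\eta^{-1}\|\Lambda Gu\|^2\quad\text{for all }u\in E,\tag{3}$$
then it returns a point within $\nu$ of $\bar u$ after at most $n=1+\lfloor3\sum_i\log(4/(\nu\omega_i))\rfloor$ evaluations of $G$.

**Proof.** Let $K_0$ be the ball of radius $4$ about $0$, and let $u_j$ be the centroid of $K_j$. If $Gu_j=0$, then $u_j=\bar u$ and we return it. Otherwise put $K_{j+1}=\{v\in K_j:\langle Gu_j,v-u_j\rangle\le0\}$. After $n$ steps, return any $\tilde u$ of norm at most $3$ that satisfies (3), in place of $\bar u$, at $u=u_0,\dots,u_{n-1}$. Such a point exists, since $\bar u$ is one.

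Suppose that $\|\tilde u-\bar u\|>\nu$, and put $v=(\tilde u+\bar u)/2$. Averaging the two inequalities gives
$$\langle Gu_j,u_j-v\rangle\ge\eta\nu^2/4+\eta^{-1}\|\Lambda Gu_j\|^2\ge\nu\|\Lambda Gu_j\|.$$
Thus $K_n$ contains the ellipsoid $\{v+\nu\Lambda s:\|s\|\le1\}$. By Lemma 2.1, $\prod_i(\nu\omega_i/4)\le(1-1/e)^n\le e^{-n/3}$, contrary to the choice of $n$. □

## 3 Main results

We first give a method that attains the stated bound, and then prove that no splitting method does better.

Let $0<\varepsilon\le1$ and $0<\underline\lambda\le1\le\overline\lambda$. Put $\mu=\varepsilon/8$ and $\lambda=\max\{\underline\lambda,\mu\}$. For $u=(z,w)\in V$, one iteration computes the pairs
$$x_k=J_{\lambda A_k}(z+\lambda w_k),\qquad y_k=w_k+(z-x_k)/\lambda,$$
as in [1, 2]. Let $Tu=(T_1u,T_2u)\in V$ be the gradient (2), split into its $z$-part and its $w$-part, and let $G=(G_1,G_2)=T+\mu I$.

**Algorithm 3.1.**

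**Step 0:** Put $\eta=\mu/2$, $\omega_1=\sqrt{\mu\lambda/(8m)}$, $\omega_2=\sqrt{\mu/(8\lambda)}$ and $\Lambda(z,w)=(\omega_1z,\omega_2w)$.

**Step 1:** If $\lambda=\mu$, put $\tilde w=0$. Otherwise apply Lemma 2.4 to $G$ on $V$ with $\nu=\mu/\lambda$, and let $\tilde w$ be the $w$-part of the result.

**Step 2:** Apply Lemma 2.4 to $z\mapsto G_1(z,\tilde w)$ on $H$, with the operator $\omega_1I$ and $\nu=\mu\lambda/m$. Call the result $\tilde z$.

**Step 3:** Evaluate $T(\tilde z,\tilde w)$.

**Lemma 3.2.** The mapping $T$ is monotone and $(m/\lambda)$-Lipschitz, and it vanishes on $S_e$. For all $u,u'\in V$,
$$\langle Gu-Gu',u-u'\rangle\ge\eta\|u-u'\|^2+\eta^{-1}\|\Lambda(Gu-Gu')\|^2.\tag{4}$$

**Proof.** On $S_e$ we have $x_k=z$ and $y_k=w_k$, so $Tu=0$. Let $\delta$ denote the difference between quantities computed at $u$ and at $u'$, and put $\xi_k=\delta z-\delta x_k=\lambda(\delta y_k-\delta w_k)$. Since $\sum_k\delta w_k=0$ and each $A_k$ is monotone,
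$$\frac1\lambda\sum_k\|\xi_k\|^2=\langle\delta T,\delta u\rangle-\sum_k\langle\delta x_k,\delta y_k\rangle\le\langle\delta T,\delta u\rangle.$$
The mean of the $\xi_k$ is $\lambda\,\delta T_1/m$, and their deviations from the mean form $-\delta T_2$. Hence
$$\langle\delta T,\delta u\rangle\ge\frac\lambda m\|\delta T_1\|^2+\frac1\lambda\|\delta T_2\|^2,$$
which proves the assertions on $T$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $\mu\le\lambda\le1$, we obtain
$$\langle\delta G,\delta u\rangle\ge\frac\mu2\|\delta u\|^2+\frac\lambda{4m}\|\delta G_1\|^2+\frac1{4\lambda}\|\delta G_2\|^2.$$
This is (4). □

**Theorem 3.3.** There is an absolute constant $C$ such that, for all $d\ge1$, $m\ge2$, $0<\varepsilon\le1$ and $0<\underline\lambda\le1\le\overline\lambda$,
$$N(\varepsilon)\le Cd\log(m/\varepsilon)+C(m-1)d\log(2+\underline\lambda/\varepsilon).$$
The second term can be omitted if $\underline\lambda\le\varepsilon/8$.

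**Proof.** Let $u^*\in S_e$ with $\|u^*\|\le1$. Being continuous and strongly monotone, $G$ has a zero $\bar u=(\bar z,\bar w)$. Monotonicity of $T$ gives $\langle-\mu\bar u,\bar u-u^*\rangle\ge0$, so $\|\bar u\|\le1$. In both cases of Step 1 we therefore have $\|\tilde w-\bar w\|\le\mu/\lambda$.

Let $z'$ be the zero of the strongly monotone mapping $G_1(\cdot,\tilde w)$, and put $u'=(z',\tilde w)$. By (4),
$$\frac\mu2\|u'-\bar u\|^2+\frac1{4\lambda}\|Gu'\|^2\le\langle G_2u',\tilde w-\bar w\rangle\le\frac\mu\lambda\|Gu'\|.$$
It follows that $\|Gu'\|\le4\mu$ and $\|u'-\bar u\|^2\le2\mu/\lambda\le2$. Thus $\|u'\|\le3$ and $\|Tu'\|\le7\mu$. By (4), Lemma 2.4 applies in Step 2 and gives $\|\tilde z-z'\|\le\mu\lambda/m$. Consequently $\|T(\tilde z,\tilde w)\|\le8\mu=\varepsilon$.

In the count of Lemma 2.4, each of the $d$ eigenvalues equal to $\omega_1$ contributes $O(\log(m/\varepsilon))$ in either step. The $(m-1)d$ eigenvalues equal to $\omega_2$ occur only if $\lambda=\underline\lambda>\mu$, and each contributes $3\log(4\sqrt8\,(\lambda/\mu)^{3/2})$. □

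We turn to the lower bound. The hard mappings will be inverses of subdifferentials of convex functions with small slope. When $\lambda\ge\underline\lambda$, their resolvents reveal these functions only near a known point. We therefore begin with a game in which points are answered by affine functions.

Fix $0<\kappa<1/2$ and an integer $1\le M\le d^\kappa$. Put
$$S=\lfloor d/10\rfloor,\qquad\theta=12\sqrt{(\log d)/S},\qquad B=64^{2L},$$
where $L$ is the largest integer with $64^{2L}\le d^{1/4-\kappa/2}$. Write $H=X\oplus Y$, an orthogonal sum of subspaces of dimension at least $5S$ each. From now on $d$ is sufficiently large in terms of $\kappa$ alone. In particular $1\le L\le S$, $M\le S$ and $\theta\le1$. Also, for some $c_\kappa>0$,
$$SL\ge c_\kappa d\log d,\qquad 3M\theta^2+2B\theta\log d+\frac3d\le\frac1M.\tag{5}$$
The second inequality holds because $M^2\theta^2=O(d^{2\kappa-1}\log d)$ and $MB\theta=O(d^{\kappa/2-1/4}\sqrt{\log d})$.

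**Definition 3.4.** In one *round*, an opponent presents each index $k\in\{1,\dots,M\}$ once, in any order, together with a point of $H$. Write $(k_t,p_t)$ for the $t$th query. A *strategy* answers each query at once with an affine function $\ell_t$ on $H$. After the last round it produces points $p_1^*,\dots,p_M^*$ with $\sum_kp_k^*\in Y$, and affine functions $\psi_1,\dots,\psi_M$ with a common gradient $\pi\in X$. The strategy has *margin* $\gamma\in(0,1]$ if the following hold against every opponent:

(a) $\|p_k^*\|\le1/d$, and all $\ell_t$ and $\psi_k$ are $1$-Lipschitz and have absolute value at most $1$ at the origin;

(b) $\ell_s(p_t)\le\ell_t(p_t)$ if $s>t$ and $k_s=k_t$;

(c) $\ell_t(p_t)\ge\psi_k(p_t)+\gamma(1+\|p_t\|)$ if $k_t=k$;

(d) $\ell_t(p_k^*)\le\psi_k(p_k^*)-\gamma$ if $k_t=k$.

To *rescale* a strategy by $(\alpha,\beta)$, where $\alpha,\beta\ge1$, we feed it the points $\alpha p_t$, replace each affine function $\ell$ by $\ell(\alpha\,\cdot)/\beta$, and replace $p_k^*$ by $p_k^*/\alpha$. This preserves (b)–(d), with $\gamma/\beta$ in place of $\gamma$.

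The following lemma builds a problem that resists $SL$ queries and is almost invisible from a prescribed set $Q$ of directions.

**Lemma 3.5.** Let $Q\subset Y$ consist of at most $d^4$ vectors of norm at most $1$. There is a rule that receives $b_1,\dots,b_{SL}\in Y$ one at a time, answers $b_t$ with $h_t\in Y$, and finally produces $b^*\in Y$, so that for all $t$:

(i) $\langle h_t,b_t\rangle\ge0$, and $\langle h_s,b_t\rangle\le\langle h_t,b_t\rangle$ for $s>t$;

(ii) $\langle h_t,b^*\rangle\le-1$;

(iii) $|\langle h_t,q\rangle|\le B\theta$ and $|\langle b^*,q\rangle|\le2\log d$ for $q\in Q$;

(iv) $\|h_t\|\le B$ and $\|b^*\|\le\sqrt d$.

**Proof.** **Step 1: construction.** Divide the queries into $L$ consecutive levels of $S$ queries each. For each query we shall choose a unit vector $e_t\in Y$. Let $\Delta_l$ be the sum of the $e_t$ of level $l$, and put $E_l=\operatorname{span}\{\Delta_1,\dots,\Delta_{l-1}\}$.

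For $t$ in level $l$, let $\hat b_t=\operatorname{sgn}(b_t-P_{E_l}b_t)$, and let $\Delta$ be the sum of the vectors $e_i$ already chosen in this level. We require $e_t$ to be orthogonal to

- the subspace $E_l$;
- the vectors $\hat b_i$ $(i\le t)$ and $e_i$ $(i<t)$ of level $l$;
- every $e_i$ of an earlier level $l-j$ for which $|\langle e_i,\Delta\rangle|\ge2^j$.

The vectors $e_i$ of any one level are then orthonormal, so $\|\Delta\|^2\le S$. By Bessel's inequality, the last item involves at most $\sum_{j\ge1}4^{-j}S=S/3$ vectors. There are at most $4S$ conditions in all, and they leave a subspace of $Y$ of dimension at least $S$.

In this subspace apply Lemma 2.3, with $\tau=2^j$ for each $\hat b_i$ of level $l-j$, $j\ge1$, and with $\tau=3\sqrt{\log d}$ for each $q\in Q$. This is allowed, because
$$S\sum_{j\ge1}\exp(-4^j/2)+d^4d^{-9/2}\le0.14\,S+1\le S/3.$$
We obtain $e_t$ with
$$|\langle e_t,\hat b_i\rangle|\le4\cdot2^j/\sqrt S\quad(i\text{ in level }l-j),\qquad|\langle e_t,q\rangle|\le\theta\quad(q\in Q).\tag{6}$$

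Put $\Phi(x)=\sum_{q\in Q}\cosh\langle x,q\rangle$. The mean of $\Phi(\Delta+e_t)$ and $\Phi(\Delta-e_t)$ is at most $\Phi(\Delta)\cosh\theta$. After changing the sign of $e_t$ if necessary, we therefore have $\Phi(\Delta+e_t)\le\Phi(\Delta)\exp(\theta^2/2)$. Define
$$h_t=2B\,64^{-l}\Big(\frac{\hat b_t}{4\sqrt S}-e_t\Big),\qquad b^*=\sum_{l=1}^L64^{-l}\Delta_l.$$

**Step 2: proof of (i).** Let $t$ be in level $l$ and let $s\ge t$. As $h_s\perp E_l$, we have $\langle h_s,b_t\rangle=\operatorname{dist}(b_t,E_l)\langle h_s,\hat b_t\rangle$. We may assume that $\hat b_t\ne0$. Then $\langle h_t,\hat b_t\rangle=2B\,64^{-l}/(4\sqrt S)>0$. If $s$ is in level $l$, the ratio $\langle h_s,\hat b_t\rangle/\langle h_t,\hat b_t\rangle$ is at most $1$, since $e_s\perp\hat b_t$. If $s$ is in level $l+j$ with $j\ge1$, then (6) bounds the ratio by $64^{-j}(1+16\cdot2^j)\le1$.

**Step 3: proof of (ii).** Let $t$ be in level $l$. During level $l+j$, the number $\langle e_t,\Delta\rangle$ starts at $0$ and changes by at most $1$ at each query. It stays constant once its absolute value reaches $2^j$. Hence $|\langle e_t,\Delta_{l+j}\rangle|\le2^j+1$. We also have $h_t\perp E_l$ and $\langle e_t,\Delta_l\rangle=1$, and each of $\Delta_1,\dots,\Delta_L$ has norm $\sqrt S$. Therefore
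$$\langle h_t,b^*\rangle\le2B\,64^{-2l}\Big(\frac14\cdot\frac{64}{63}-1+\frac1{31}+\frac1{63}\Big)\le-B\,64^{-2l}\le-1.$$

**Step 4: proof of (iii) and (iv).** The choice of signs gives $\Phi(\Delta_l)\le d^4\exp(S\theta^2/2)=d^{76}$. Thus $|\langle\Delta_l,q\rangle|\le77\log d$, and $|\langle b^*,q\rangle|\le\frac{77}{63}\log d$. By (6), $|\langle h_t,q\rangle|\le\frac B{32}\big(\frac1{4\sqrt S}+\theta\big)\le B\theta$. The bounds in (iv) follow from the triangle inequality. □

Next we make the $M$ indices face this problem in turn.

**Lemma 3.6.** There is a strategy for $MSL$ rounds with margin $d^{-5}$.

**Proof.** **Step 1: construction.** Divide the rounds into $M$ stages of $SL$ rounds each. At the end of stage $j$ we shall choose a unit vector $v_j\in X$. Put
$$F_j=\operatorname{span}\{v_1,\dots,v_{j-1}\},\qquad\bar v_j=v_1+\dots+v_{j-1}.$$

Consider a query $t$ of stage $j$ with index $k$, and write $p_t=a_t+b_t$ with $a_t\in X$ and $b_t\in Y$. Put
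$$\hat a_t=\operatorname{sgn}(a_t-P_{F_j}a_t),\qquad\pi_t=\bar v_j+(M+1-j)\theta\,\hat a_t.$$
Define $h_t\in Y$ as follows.

- If $j<k$, let $h_t=B\theta\operatorname{sgn}b_t$.
- If $j=k$, let $h_t$ be the answer to $b_t$ given by Lemma 3.5. Here $Q$ consists of the vectors $\operatorname{sgn}b_i$ from the queries with index $k$ in the earlier stages. Let $b_k^*$ be the final output of that rule.
- If $j>k$, let $h_t=0$.

The answer to the query is
$$\ell_t(p)=\langle\pi_t+h_t+d^{-2}\operatorname{sgn}p_t,\ p\rangle.$$

There are at most $M^2SL\le d^4$ queries altogether. At the end of stage $j$, Lemma 2.3 with $\tau=3\sqrt{\log d}$ thus gives a unit vector $v_j\in X\cap F_j^\perp$ with $|\langle v_j,\hat a_t\rangle|\le\theta$ for all queries made so far. All later $\hat a_t$ are orthogonal to $v_j$, so this bound holds for every $t$.

Finally, with $v_0=0$, put
$$\pi=\bar v_{M+1},\qquad\psi_k(p)=\langle\pi,p\rangle-d^{-2},\qquad a_k^*=v_{k-1}-v_k+\frac{v_M}M,\qquad p_k^*=a_k^*+b_k^*.$$
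Since $\sum_ka_k^*=0$, we have $\sum_kp_k^*\in Y$.

**Step 2: conditions (b) and (c).** Let $t$ be in stage $j$, let $s>t$ be in stage $j'\ge j$, and put $\rho_t=\operatorname{dist}(a_t,F_j)$. For $i\ge j$ we have $\langle v_i,a_t\rangle=\rho_t\langle v_i,\hat a_t\rangle\le\theta\rho_t$. Since $\hat a_s\perp F_j$, we also have $\langle\hat a_s,a_t\rangle\le\rho_t$. Hence
$$\langle\pi_s,a_t\rangle\le\langle\bar v_j,a_t\rangle+(j'-j)\theta\rho_t+(M+1-j')\theta\rho_t=\langle\pi_t,a_t\rangle.$$
The same computation with $j'=M+1$ gives $\langle\pi,a_t\rangle\le\langle\pi_t,a_t\rangle$.

Next, $\langle h_t,b_t\rangle\ge0$, and $\langle h_s,b_t\rangle\le\langle h_t,b_t\rangle$ if $k_s=k_t=k$. For $j<k$ this follows from the Cauchy–Schwarz inequality and Lemma 3.5(iii). For $j=k$ it follows from Lemma 3.5(i). For $j>k$ both sides vanish.

As $\langle\operatorname{sgn}p_s,p_t\rangle\le\|p_t\|=\langle\operatorname{sgn}p_t,p_t\rangle$, these estimates prove (b), and (c) with $\gamma=d^{-2}$.

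**Step 3: conditions (d) and (a).** Let $t$ have stage $j$ and index $k$, and let $\delta_{jk}$ be the Kronecker symbol. Orthonormality of $v_1,\dots,v_M$ gives
$$\langle\bar v_j-\pi,a_k^*\rangle=\delta_{jk}-1/M.$$
By Lemma 3.5(ii) and (iii),
$$\langle h_t,b_k^*\rangle\le2B\theta\log d-\delta_{jk}.$$
Moreover $|\langle\hat a_t,a_k^*\rangle|\le3\theta$ and $\|p_k^*\|\le3+\sqrt d\le d$. Adding up and using (5), we get
$$\ell_t(p_k^*)-\psi_k(p_k^*)\le-\frac1M+3M\theta^2+2B\theta\log d+\frac1d+\frac1{d^2}\le-\frac1{d^2}.$$
All gradients have norm at most $2M+B+1\le d$. Rescaling by $(d^2,d^3)$ now gives (a) and margin $d^{-5}$. □

**Lemma 3.7.** For every integer $J\ge1$ there is a strategy for $JMSL$ rounds with margin $d^{-11J}$.

**Proof.** We show that a strategy with margin $\gamma$ can be followed by one with margin $\gamma'$ so that the combination has margin $\gamma^2\gamma'/128$. Taking the first one from Lemma 3.6 then proves the claim by induction, since $d\ge128$.

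Play the first strategy, and let $\psi_k$ and $p_k^*$ be its outputs. For an affine function $\ell'$, put
$$(R_k\ell')(p)=\psi_k(p)+\frac{\gamma^2}{16}\,\ell'\Big(\frac4\gamma(p-p_k^*)\Big).$$
If $\ell'$ satisfies the bounds in (a), then
$$|(R_k\ell')(p)-\psi_k(p)|\le\frac{\gamma^2}{16}+\frac\gamma4\|p-p_k^*\|\le\frac\gamma2(1+\|p\|).\tag{7}$$
Pass each further query $(k,p)$ to the second strategy as $(k,4(p-p_k^*)/\gamma)$. If it answers $\ell'$, answer $R_k\ell'$. If its outputs are $\psi_k'$ and $p_k'$, output $R_k\psi_k'$ and $p_k^{**}=p_k^*+\gamma p_k'/4$. These functions have a common gradient in $X$, and $\sum_kp_k^{**}\in Y$.

For a query of the first part, (7) and the old condition (c) give (b) with respect to all answers of the second part. They also give the new condition (c) with margin $\gamma/2$. Since $\ell_t-\psi_k$ is $2$-Lipschitz and $\|p_k^{**}-p_k^*\|\le\gamma/4$, the first bound in (7) yields
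$$\ell_t(p_k^{**})-(R_k\psi_k')(p_k^{**})\le-\gamma+\gamma/2+\gamma^2/8\le-\gamma/4.$$

For a query of the second part, (b)–(d) are inherited with margin $\gamma^2\gamma'/32$, because $1+\|p-p_k^*\|\ge(1+\|p\|)/2$. The bounds in (a) are exceeded by a factor of at most $2$. Rescaling by $(2,4)$ restores them. □

We can now pass from the game to resolvents. No upper bound on the parameters is needed here.

**Theorem 3.8.** Let $0<\kappa<1/2$. There are $C$ and $d_0$, depending only on $\kappa$, with the following property. Let $d\ge d_0$, $2\le m\le d^\kappa$ and $0<\underline\lambda\le1$. For every splitting method with parameters in $[\underline\lambda,\infty)$ and every $n\ge1$, there are maximally monotone $A_1,\dots,A_m$ such that $S_e$ contains a point of norm at most $1/2$ and
$$r_n\ge\underline\lambda\,d^{-27}\exp\Big(-\frac{Cn}{(m-1)d}\Big).$$

**Proof.** Put $M=m-1$ and $J=\lceil n/(MSL)\rceil$. By (5), it suffices to obtain $r_n\ge\underline\lambda d^{-27J}$. As $r_n$ is nonincreasing, we may assume that $n=JMSL$. Take the strategy of Lemma 3.7, and put
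$$\gamma=d^{-11J},\qquad\rho=\frac\gamma{10n},\qquad\sigma=\underline\lambda\rho.$$
Let $A_m$ be the normal cone mapping of $X$, whose graph is $X\times Y$.

**Step 1: answering the method.** Suppose that in iteration $i$ the method requests $J_{\lambda A_k}q$ with $k\le M$. Present $(k,p_{k,i})$ to the strategy, where $p_{k,i}=q/\lambda$, and call the answer $\ell_{k,i}$. Put
$$f_{k,i}=\max_{j\le i}(\ell_{k,j}-2j\rho),$$
and return the value at $q$ of the resolvent of $(\sigma\partial f_{k,i})^{-1}$ with parameter $\lambda$. The resulting pair $(x,y)$ satisfies $x\in\sigma\partial f_{k,i}(y)$ and $x+\lambda y=q$. By (a),
$$\|x\|\le\sigma,\qquad\|y-p_{k,i}\|\le\sigma/\lambda\le\rho.\tag{8}$$
After $n$ iterations, define
$$f_k=\max\{f_{k,n},\psi_k\},\qquad A_k=(\sigma\partial f_k)^{-1}\quad(k\le M).$$
These mappings are maximally monotone.

**Step 2: the answers are correct.** Let $(x,y)$ be the pair in (8). For $j>i$, conditions (a) and (b) give
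$$\ell_{k,j}(y)-2j\rho\le\ell_{k,i}(y)+2\rho-2j\rho\le f_{k,i}(y).$$
Conditions (a) and (c) give
$$f_{k,i}(y)-\psi_k(y)\ge\gamma(1+\|y\|)-(2n+3)\rho\ge\frac\gamma2(1+\|y\|).\tag{9}$$
Thus $f_k\ge f_{k,i}$, with equality at $y$. It follows that $x\in\sigma\partial f_k(y)$, that is, $x=J_{\lambda A_k}q$. The method is deterministic, so Step 1 describes its run on $A_1,\dots,A_m$.

**Step 3: a solution.** By (d), $f_k(p_k^*)=\psi_k(p_k^*)$, and so $\pi\in\partial f_k(p_k^*)$. Put
$$z^*=\sigma\pi\in X,\qquad w_k^*=p_k^*\quad(k\le M),\qquad w_m^*=-\sum_{k\le M}p_k^*\in Y.$$
Then $(z^*,w^*)\in S_e$, and its norm is at most $\sigma+2M/d\le1/2$.

**Step 4: the residual.** Select any computed pairs $(x_k,y_k)$, $1\le k\le m$, and let $r$ be their residual. We may assume that $r\le1$. For $k\le M$, the subgradient inequality and (9) give
$$\langle x_k-z^*,y_k-w_k^*\rangle\ge\sigma\big(f_k(y_k)-\psi_k(y_k)\big)\ge\frac{\sigma\gamma}2(1+\|y_k\|).$$
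For $k=m$ the left-hand side is zero. Put $\Sigma=\sum_{k\le M}(1+\|y_k\|)\ge1$. Summing over all $k$, we obtain
$$\frac{\sigma\gamma}2\Sigma\le\sum_{k\le M}\langle x_k-x_m,y_k-w_k^*\rangle+\Big\langle x_m-z^*,\sum_{k\le m}y_k\Big\rangle.$$
By (2) and (8), $\|x_k-x_m\|\le2r$ and $\|x_m-z^*\|\le2r+2\sigma\le4$. The right-hand side is therefore at most $6r\Sigma$. Since $n\le Jd^3$,
$$r\ge\frac{\sigma\gamma}{12}=\frac{\underline\lambda d^{-22J}}{120n}\ge\underline\lambda d^{-27J}.\qquad\square$$

The other term of the bound follows by Attouch–Théra duality [21].

**Corollary 3.9.** There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $m\ge2$ and $1\le\overline\lambda<\infty$. For every splitting method with parameters in $(0,\overline\lambda]$ and every $n\ge1$, some admissible family gives $r_n\ge(2\overline\lambda)^{-1}d^{-27}\exp(-Cn/d)$.

**Proof.** Given maximally monotone $D_1$ and $D_2$, run the method on
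$$A_1=D_1^{-1},\qquad A_2=-D_2^{-1}(-\,\cdot),\qquad A_k=0\quad(k\ge3).$$
Pairs $(x_1,y_1)\in\operatorname{Gph}(A_1)$ and $(x_2,y_2)\in\operatorname{Gph}(A_2)$ correspond to $(y_1,x_1)\in\operatorname{Gph}(D_1)$ and $(-y_2,-x_2)\in\operatorname{Gph}(D_2)$. An evaluation with parameter $\lambda$ corresponds to one with parameter $1/\lambda$. We thus obtain a splitting method for $(D_1,D_2)$ with parameters at least $1/\overline\lambda$.

Its squared residual is $\|x_1-x_2\|^2+\frac12\|y_1+y_2\|^2$. The squared residual for $(A_k)$ is at least $\|y_1+y_2\|^2+\frac12\|x_1-x_2\|^2$, hence at least half as large. If $(z,w,-w)$ is an extended solution for $(D_1,D_2)$, then $(w,z,-z,0,\dots,0)$ is one for $(A_k)$, and its norm is at most $\sqrt2$ times as large. Now apply Theorem 3.8 with two mappings and $\kappa=1/4$. □

Together, these results answer Question 1.

**Theorem 3.10.** Let $0<\kappa<1/2$ and $1\le\overline\lambda<\infty$. There are positive $c$, $C$ and $d_0$, depending only on $\kappa$ and $\overline\lambda$, such that
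$$c\le\frac{N(\varepsilon)}{d\log(1/\varepsilon)+(m-1)d\log(\underline\lambda/\varepsilon)}\le C$$
whenever $d\ge d_0$, $2\le m\le d^\kappa$, $0<\underline\lambda\le1$ and $0<\varepsilon\le\underline\lambda d^{-30}$.

**Proof.** The upper bound follows from Theorem 3.3, since $m\le1/\varepsilon$ and $\underline\lambda/\varepsilon\ge2$. For $d\ge2\overline\lambda$, Theorem 3.8 and Corollary 3.9 give, with some $c'>0$,
$$N(\varepsilon)\ge c'(m-1)d\log\frac{\underline\lambda}{d^{27}\varepsilon},\qquad N(\varepsilon)\ge c'd\log\frac1{d^{28}\varepsilon}.\tag{10}$$
We have $\log(x/d^{28})\ge\frac1{15}\log x$ for $x\ge d^{30}$. Averaging the two inequalities completes the proof. □

**Corollary 3.11.** Let $\kappa,\overline\lambda,d,m$ be as in Theorem 3.10, and let $0<\varepsilon\le d^{-60}$. Up to factors depending only on $\kappa$ and $\overline\lambda$,
$$N(\varepsilon)\asymp\begin{cases}md\log(1/\varepsilon),&\text{if }\sqrt\varepsilon\le\underline\lambda\le1,\\ d\log(1/\varepsilon),&\text{if }0<\underline\lambda\le\varepsilon/8.\end{cases}$$

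**Proof.** In the first case $\underline\lambda/\varepsilon\ge\varepsilon^{-1/2}\ge d^{30}$, so Theorem 3.10 applies. In the second case use the last assertion of Theorem 3.3 and the second inequality in (10), which holds for every $\underline\lambda$. □

**Remark 3.12.** Adjoining zero mappings to a family preserves admissibility and cannot decrease the residual. Hence, if $m>d^\kappa$ and the other hypotheses of Theorem 3.10 hold, then $N(\varepsilon)$ is still at least a constant multiple of $d^{1+\kappa}\log(\underline\lambda/\varepsilon)$.

## 4 Application to convex minimization problem

Section 4 of [2] deals with the problem
$$\min_{z\in H}\{g_1(z)+\dots+g_m(z)\}\tag{11}$$
for real-valued convex functions $g_k$. Here $A_k=\partial g_k$, and the resolvents are proximal mappings. For splitting methods, in the range covered above, (11) is as hard as (1).

**Theorem 4.1.** Theorems 3.8 and 3.10 and Corollaries 3.9 and 3.11 remain true, under the same hypotheses, if the families are restricted to $A_k=\partial g_k$ with each $g_k:H\to\mathbb R$ a maximum of finitely many affine functions.

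**Proof.** Only the lower bounds need an argument. Every mapping in their proofs is the subdifferential of a proper lower semicontinuous convex function $\tilde g_k$. Indeed, this class contains $\sigma\partial f_k$, the normal cone mapping of $X$ and the zero mapping, and it is closed under $A\mapsto A^{-1}$ and $A\mapsto-A(-\,\cdot)$.

Let $\Gamma_k\subset\operatorname{Gph}(\partial\tilde g_k)$ consist of the computed pairs and the pair $(z^*,w_k^*)$ from the extended solution exhibited in the proof. Put
$$g_k(z)=\max_{(x,y)\in\Gamma_k}\{\tilde g_k(x)+\langle y,z-x\rangle\}.$$
Then $g_k\le\tilde g_k$. For each $(x,y)\in\Gamma_k$, the corresponding affine function therefore attains the maximum at $x$, and so $y\in\partial g_k(x)$. Replacing $\tilde g_k$ by $g_k$ leaves the first $n$ iterations unchanged and keeps $(z^*,w^*)$ in $S_e$. □

## 5 Numerical example

The following exact computation shows where the ratio $\underline\lambda/\varepsilon$ comes from.

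**Example 5.1.** Take the test problem of [2] on its first three coordinates. Thus $A_kx=kx+c_k$ for $k=1,2,3$, with $c_1=(1,2,3)$, $c_2=(3,4,5)$ and $c_3=-(2,2,2)$. Its extended solution is
$$z^*=-\big(\tfrac13,\tfrac23,1\big),\quad w_1^*=\big(\tfrac23,\tfrac43,2\big),\quad w_2^*=\big(\tfrac73,\tfrac83,3\big),\quad w_3^*=-(3,4,5).$$
Keep $w=0$ and move only $z$. Then $y_k=(kz+c_k)/(1+k\lambda)$, and $T_1(z,0)=0$ has a unique solution $z_\lambda=z^*+O(\lambda)$. At this point $x_k-\bar x=-\lambda y_k$, so
$$\|T(z_\lambda,0)\|=\lambda\|w^*\|+O(\lambda^2)=\tfrac{10\sqrt7}3\,\lambda+O(\lambda^2).$$
A search in $z$ alone thus brings the residual down to order $\lambda$. The variable $w$ has to supply only the remaining factor $\lambda/\varepsilon$.

Affine test problems cannot display the lower bound itself. For a fixed parameter, the resolvent of an affine mapping is determined by $d+1$ evaluations. So one method has $r_{d+2}=0$ on every solvable affine family, whatever $m$ is.

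## 6 Conclusion

For large $d$, $m\le d^\kappa$ with $\kappa<1/2$, and $\varepsilon\le\underline\lambda d^{-30}$, we have found the optimal order of the number of iterations of deterministic splitting methods, with $\underline\lambda\le1\le\overline\lambda$ and $\overline\lambda$ fixed. In this range, with parameters in a fixed interval as in [2], no use of the stored separators improves on order $md\log(1/\varepsilon)$, even for convex minimization. Allowing parameters of order $\varepsilon$ removes the factor $m$.

Our bounds count iterations and ignore arithmetic, which is expensive in Algorithm 3.1. The hard family depends on the method and on $n$, and we have not optimized the exponent $30$. We have not determined the optimal order for $m\ge\sqrt d$, for randomized methods, or for the total number of evaluations when some mappings may be skipped.

## References

[1] J. Eckstein and B. F. Svaiter, General projective splitting methods for sums of maximal monotone operators, SIAM J. Control Optim. 48 (2009), 787–811.

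[2] G. B. Wega, H. Zegeye, and O. A. Boikanyo, A strong convergence theorem for a zero of the sum of a finite family of maximally monotone mappings, Demonstr. Math. 53 (2020), DOI: 10.1515/dema-2020-0010.

[3] M. P. Machado, On the complexity of the projective splitting and Spingarn's methods for the sum of two maximal monotone operators, arXiv:1707.08655.

[4] P. R. Johnstone and J. Eckstein, Convergence rates for projective splitting, arXiv:1806.03920.

[5] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016), arXiv:1605.08003.

[6] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th Int. Conf. Machine Learning, 2022.

[7] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.

[8] E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020), 233–273.

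[9] Y. Malitsky and M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. 201 (2023), 231–262.

[10] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[11] A. Nemirovski, S. Onn, and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52–78.

[12] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

[13] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, Adv. Neural Inf. Process. Syst. 28 (2015).

[14] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451–463.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

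[16] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989), 85–96.

[17] J. Spencer, Balancing games, J. Combin. Theory Ser. B 23 (1977), 68–74.

[18] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015), 1573–1582.

[19] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960), 1257–1261.

[20] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626–633.

[21] H. Attouch and M. Théra, A general duality principle for the sum of two operators, J. Convex Anal. 3 (1996), 1–24.
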